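# A DICTATOR THEOREM FOR CONSISTENT INFERENCE METHODS

Claude

*Autonomous unpublished manuscript*

Suppose that several methods for continuing binary strings are on offer and we cannot tell which to trust. Can they be merged into one method which is sure to do about as well as they do on average?

In [6], Koppel refines the hierarchies of Blum and Blum [3] by requiring that a method be *consistent*, that is, that its predictions commute with Boolean operations. He argues that consistency is no handicap in any one given world, and he obtains the straight rule by averaging over all consistent methods. But an average of methods is not itself a method. In the present article we ask whether a consistent method can take the place of such an average.

If consistency is waived there is no difficulty. Majority vote among $r$ methods errs at most twice as often as their average. The weighted vote of Littlestone and Warmuth [7] errs at most $3(e+\log_2 r)$ times, where $e$ is the number of errors of the best of them. Voting, however, destroys consistency. This is familiar from judgment aggregation, where independence and unanimity axioms force a dictator [5]. We impose no such axioms. The merged method may follow different members at different moments, or follow none, and it may be designed with complete knowledge of them all. Only its errors are counted.

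Our results are as follows. For every $r\ge2$ we construct a committee of $r$ computable consistent methods for which a dictator nevertheless emerges. Take any nondecreasing bound, in terms of the members' errors, which some consistent method satisfies on all finite strings. Then one fixed member already satisfies it, except perhaps on strings where some member errs at most once. In particular, no consistent method can guarantee 99 percent of the errors of all the members *added together*. We show further that an allowance of $o(l)$ extra errors on strings of length $l$ does not rescue this guarantee.

The closest earlier work concerns thin spanning trees. Anari and Oveis Gharan [1] came within a factor polynomial in $\log\log n$ of the strong thin tree conjecture, and a recent preprint of OpenAI [8] proves it. We deduce from [8] that if the length of the string is fixed in advance, then a consistent method can match the average of any committee to within an absolute constant factor. In the other direction, our theorem shows that the result of [8] has no counterpart for nested trees in a growing graph: no connectivity guarantees any thinness below the trivial value 1. Only the fixed-length result depends on [8].

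## II. *Committees and Guarantees*

Let $l(S)$ be the length of the binary string $S$, let $(S)_t$ be its bit at moment $t$, and let $S|t$ be its truncation to length $t$.

We use one fact from [6], the Repetition Theorem and its corollary. Consistent methods $H$ correspond one-to-one to functions $h$ with $1\le h(t)<t$ for all $t\ge2$. Having seen $S|(t-1)$, the method predicts that $(S)_t=(S)_{h(t)}$. We say that at moment $t$ the method *copies* moment $h(t)$.

**Definition.** $H$ *errs* at moment $t$ of $S$ if $(S)_t\ne(S)_{h(t)}$. The number of moments $2\le t\le l(S)$ at which it errs is written $e_H(S)$.

By tenacity, $e_H(S)$ is also the number of times that the method changes its hypothesis while reading $S$.

**Definition.** A *committee* is a list $H_1,\dots,H_r$ of consistent methods, its *members*. We write $h_i$ for the function of $H_i$ and $e_i$ for $e_{H_i}$. A *guarantee* is a real function $F$ of $r$ nonnegative integers which is nondecreasing in each of them. $H$ *meets* $F$ if for every finite string $S$,
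$$e_H(S)\le F(e_1(S),\dots,e_r(S)).$$

If $F(x_1,\dots,x_r)\ge x_i$ throughout, then $F$ is met by appointing $H_i$ dictator. For some committees nothing else can be done.

**Dictator Theorem.** *For every $r\ge2$ there is a committee of $r$ computable consistent methods with the following property. If a consistent method, computable or not, meets a guarantee $F$, then there is an $i$ such that*
$$F(x_1,\dots,x_r)\ge x_i\qquad\text{whenever }x_1,\dots,x_r\ge2.$$

For example, this committee admits no guarantee $c_1x_1+\dots+c_rx_r+b$ with all $0\le c_i<1$. Nor does it admit any guarantee depending only on the errors of its best member or, when $r\geq3$, of its median member.

The proof has two parts. In Section III we defeat an opponent who reveals his choices one at a time. But $H$ is chosen after the whole committee is known. So in Section IV we lay out all possible plays in advance, in such a way that the plays which $H$ avoids cost the members nothing.

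## III. *A Marking Game*

There are $r$ disjoint finite *pools* of objects, called *tracks*. In each round Caller *names* one track from each pool. Marker then *marks* one track, which may be any track at all, named or not.

Games of this kind come from lower bounds for on-line load balancing, such as that of Azar, Naor and Rom [2]. There the job must go to one of the named machines. Marker's extra freedom is needed here because $H$ need not agree with any member.

**Definition.** A track has a *$j$-run* if, over some final stretch of the rounds played so far, it has been marked at least $j$ times and named at most $j$ times.

Every track has a 0-run, since the stretch may be empty. We shall also use the following observation.

(∗) Suppose that a track has a $(j-1)$-run at some time and is marked in a later round, having been named at most once in the meantime, that round included. Then at the end of that round it has a $j$-run.

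**Marking Lemma.** *For every vector $\mathbf j=(j_1,\dots,j_r)$ of nonnegative integers there is an $n(\mathbf j)\ge1$ with the following property. For each $i$ let $A_i$ be a set of at least $n(\mathbf j)$ tracks of pool $i$, and let $A=\bigcup A_i$. Naming only tracks of $A$, Caller can force within a bounded number of rounds that either*

i) *a track outside $A$ is marked, or*

ii) *for some $i$, a track of $A_i$ has a $j_i$-run.*

*Proof.* Call either outcome a *success*. Caller stops at the first success. We use induction on $\sum j_i$. If some $j_i=0$, no rounds are needed and we take $n(\mathbf j)=1$. Otherwise let $\mathbf j^i$ be $\mathbf j$ with its $i^{th}$ entry lowered by 1, and put
$$n'=\max_i n(\mathbf j^i),\qquad d=rn'\max_i j_i,\qquad n(\mathbf j)=n'+d.$$

In the first phase Caller *reserves* tracks. A track of $A_i$ is reserved only at a time when it has a $(j_i-1)$-run, and it is not named again during this phase. As long as some $A_i$ has more than $n'$ unreserved tracks, Caller picks such an $i$ and plays the strategy for $\mathbf j^i$ on the sets of *all* unreserved tracks of $A_1,\dots,A_r$. Each of these sets has at least $n'$ elements. The strategy ends in one of four ways.

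a) A track outside $A$ is marked. This is a success.

b) A reserved track is marked. By (∗) this is a success.

c) For some $g\ne i$, a track of $A_g$ has a $j_g$-run. This is a success.

d) An unreserved track of $A_i$ has a $(j_i-1)$-run. Caller reserves it.

After at most $|A|$ repetitions either Caller has succeeded, or each $A_i$ has exactly $n'$ unreserved tracks and at least $d$ reserved ones.

In the second phase Caller plays $d$ rounds, naming only reserved tracks and naming none twice. A mark outside $A$ is a success, and by (∗) so is a mark on a reserved track. Otherwise all $d$ marks fall on the $rn'$ unreserved tracks. One of these receives at least $\max_i j_i$ marks during the phase and is never named in it. This too is a success. QED

## IV. *Blocks*

Fix a vector $\mathbf j$ of positive integers and a positive integer $B$. Take $r$ pools of $n(\mathbf j)$ tracks each, and number the tracks $1,\dots,m$, where $m=r\,n(\mathbf j)\ge2$. Call a play *won* if, for some $i$, a track of pool $i$ has a $j_i$-run. Apply the Marking Lemma with $A$ the set of all tracks, so that outcome i) cannot occur. This gives a strategy by which Caller wins in a bounded number of rounds, and we fix one. A play is then determined by Marker's moves.

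We turn the tree of plays into a set of moments. The device of providing in advance for each choice of an opponent, and arranging the resulting tree geometrically, is used in colouring problems by Pach, Tardos and Tóth [9] and by Chekan and Ueckerdt [4]. Here we must also deal with a method which copies moments that have nothing to do with the current play. Two extra letters $\lambda,\rho$ serve this purpose.

Consider words in the ordered alphabet $1<\dots<m<\lambda<\rho$. The *current play* of a word is the sequence of numbers after its last Greek letter, or the whole word if it has none. We read it as Marker's moves in a fresh game. A word is *final* if its current play is won or if it contains $B$ Greek letters. A *node* is a word with no final proper prefix. There are finitely many nodes, since both the length of a play and the number of Greek letters are bounded. At a nonfinal node $v$, let $a_i(v)$ be the track of pool $i$ which the strategy names next.

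We assign to each node $v$ an interval $I_v$ of integers, called *positions*. The empty word receives an interval $[1,P]$. If $v$ is final, $I_v$ is a single position. Otherwise $I_v$ is divided, from left to right, as in Figure 1. Here $z_v$ is a single position, $J_v$ consists of $B$ positions, and $Z_v=I_{v\lambda}\cup\{z_v\}\cup I_{v\rho}$.

Figure 1

$$I_v:\qquad I_{v1}\quad I_{v2}\quad\cdots\quad I_{vm}\quad\underbrace{I_{v\lambda}\quad z_v\quad I_{v\rho}}_{Z_v}\quad J_v$$

Two facts are immediate from the figure.

1) $z_u\in I_v$ if and only if $v$ is a prefix of $u$ (possibly $u$ itself).

2) If $u$ precedes $v$ lexicographically and is not a prefix of $v$, then $I_u$ lies to the left of $I_v$.

**Definition.** A *block of type $(\mathbf j,B)$* consists of the following moments, in the following order. First come the *track moments* $(a,p)$, for $1\le a\le m$ and $1\le p\le P$, in lexicographic order. Then comes a *test moment* $t_v$ for each nonfinal node $v$, again in lexicographic order, a word preceding its extensions. The position of $(a,p)$ is $p$ and that of $t_v$ is $z_v$. Moments outside the block have position 0.

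The moments of a block need not be consecutive, but all come after moment 1. A committee *contains* the block if

a) at $(a,1)$ every member copies moment 1, and at $(a,p)$ with $p>1$ every member copies $(a,p-1)$;

b) at $t_v$ the member $H_i$ copies $(a_i(v),z_v)$;

c) at no moment outside the block does a member copy a moment of the block.

**Block Lemma.** *Suppose that a committee contains a block of type $(\mathbf j,B)$, and let $H$ be any consistent method. Then there is a string $S$, whose last moment and all of whose 1's lie in the block, for which one of the following holds.*

I) *Every member errs at most $m$ times, while $H$ errs at no fewer than $B$ moments of the block.*

II) *For some $i$ we have $e_i(S)\le j_i+2\le e_H(S)$, while $e_g(S)\le2$ for all $g\ne i$. Moreover, at least $j_i$ of the errors of $H$ occur at moments of the block at which it copies moments of the block.*

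*Proof.* By c), on a string whose 1's lie in the block the members make no errors outside the block.

We let $H$ choose a path through the nodes, starting from the empty word. At a nonfinal node $v$, look at the moment $h(t_v)$.

- If its position is to the left of $Z_v$, go to $v\lambda$.
- If its position is to the right of $Z_v$, go to $v\rho$.
- If its position is in $Z_v$, then it is a track moment, because by 1) no test moment earlier than $t_v$ has its position in $I_v$. If it lies on track $a$, go to $va$.

Let $w$ be the final node at which the path ends.

*Case 1: $w$ contains $B$ Greek letters.* Let $p^*$ be the only position in $I_w$. Let $S$ end with the last moment of the block and have 1's exactly at the moments of position at least $p^*$. The members err only at the $m$ moments $(a,p^*)$, since at test moments they copy moments of the same position.

If the path goes from $v$ to $v\lambda$, then $p^*\in I_{v\lambda}$. Hence $t_v$ carries a 1, while $h(t_v)$, whose position is to the left of $Z_v$, carries a 0. If the path goes from $v$ to $v\rho$, then $p^*\in I_{v\rho}$. Hence $t_v$ carries a 0, while $h(t_v)$ carries a 1. Each Greek letter thus gives an error of $H$, and I) holds.

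*Case 2: the current play of $w$ is won.* Some track $a$, in some pool $i$, has a $j_i$-run over the last $k\ge1$ rounds of this play. Let $v_1,\dots,v_k$ be the successive nodes of the path at which these rounds were played. Each $v_{s+1}$ is $v_s$ followed by a number. By Figure 1 the intervals
$$Z_{v_k},\ Z_{v_{k-1}},\ \dots,\ Z_{v_1},\ J_{v_1}$$
therefore occur in this order from left to right, and all lie in $I_{v_1}$.

Let $Y$ be the set of the $B$ moments $(a,p)$ with $p\in J_{v_1}$. Suppose first that at no moment of $Y$ does $H$ copy a moment of $Y$. Let $S$ end with the last track moment and have 1's exactly on $Y$. Then $H$ errs at every moment of $Y$, while the members err at most $2\le m$ times. So I) holds.

Otherwise $H$ copies $(a,p')$ at $(a,p)$, for some $p'<p$ in $J_{v_1}$. Put
$$Q=[\min Z_{v_k},\ p-1].$$
This interval lies in $I_{v_1}$ and contains $p'$ and all of $Z_{v_1},\dots,Z_{v_k}$. Let $S$ end with $t_{v_k}$ and have 1's exactly at the moments $(a,q)$ with $q\in Q$.

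$H$ errs at the first 1 of $S$, and it errs at $(a,p)$. It also errs at each $t_{v_s}$ at which track $a$ was marked. Indeed that moment carries a 0, and there $H$ copies a moment of track $a$ with position in $Z_{v_s}\subseteq Q$. There are at least $j_i$ such test moments, so $H$ has the errors required in II).

Each member errs at just two track moments, namely $(a,\min Q)$ and $(a,p)$. At a test moment $t_u$ of $S$, the member $H_g$ errs if and only if $a_g(u)=a$ and $z_u\in Q$. The first condition forces $g=i$. Consider the second. Since $Q\subseteq I_{v_1}$, fact 1) shows that $v_1$ is a prefix of $u$. Since $t_u$ is not later than $t_{v_k}$ and $z_u\ge\min Z_{v_k}$, fact 2) shows that $u$ is a prefix of $v_k$. Hence $u$ is one of $v_1,\dots,v_k$. Track $a$ was named at no more than $j_i$ of these nodes, so II) holds. QED

## V. *The Committee*

Fix a computable list of the types $(\mathbf j,B)$ in which each type occurs infinitely often. Beginning with moment 1 alone, we define the committee in stages, one for each entry of the list. If $M$ moments have been used so far, the next stage consists of $M^2$ blocks of the listed type. They are interleaved: the first moments of all the blocks come first, then their second moments, and so on.

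On each block the members behave as in a) and b) of Section IV. Then c) holds as well, so the committee contains every one of the blocks. Its members are computable, since the strategies of Section III are given by an explicit recursion.

*Proof of Dictator Theorem.* Suppose that a consistent method $H$ meets $F$ and that the conclusion fails. By monotonicity there is then, for each $i$, an integer $y_i\ge2$ such that
$$F(2,\dots,2,y_i,2,\dots,2)<y_i,$$
with $y_i$ in the $i^{th}$ place. Now $H$ errs twice on one of the strings 010 and 011, and no member errs more than twice on either. Thus $F(2,\dots,2)\ge2$, and so each $y_i\ge3$.

Put $j_i=y_i-2$. This determines $m$. Choose $B>F(m,\dots,m)$ and apply the Block Lemma to a block of type $(\mathbf j,B)$. Alternative I) gives $B\le e_H(S)\le F(m,\dots,m)$. Alternative II) gives
$$y_i\le e_H(S)\le F(2,\dots,2,y_i,2,\dots,2).$$
Both are impossible. QED

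One might suspect that the excess errors are too few to matter in the long run. We now show that they can affect the rate of error.

**Error Rate Theorem.** *For the same committee, let $0\le c_i<1$ for all $i$. There is an $\varepsilon>0$ such that for every consistent method $H$ there is an infinite string $S$ satisfying*
$$e_H(S|l)\ \ge\ \sum_i c_i\,e_i(S|l)+\varepsilon l$$
*for infinitely many $l$.*

*Proof.* Let $c=\max c_i$ and choose an integer $K$ with $(1-c)K\ge2r+1$. Let $\mathbf j=(K,\dots,K)$ and $B=2(2rm+1)$. Let $N$ be the number of moments in a block of this type, and put $\varepsilon=1/(8N^2)$. It suffices to show that every finite string beginning with 0 has a proper finite extension satisfying the inequality, for we can then extend repeatedly.

Pad the given string with 0's up to the start of a stage of type $(\mathbf j,B)$, chosen so late that the number $M$ of earlier moments is at least $4rN$. For each of the $M^2$ blocks $X$ of this stage, the Block Lemma gives a string $S_X$. There are two alternatives and $N$ possible last moments. Hence we can select $M'\ge M^2/(2N)$ blocks for which the same alternative holds and for which $S_X$ ends at the $s^{th}$ moment of $X$, with the same $s$.

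Our extension will end when every block of the stage has had its first $s$ moments. On unselected blocks it is 0, so the members make no errors there. On the first $M$ moments each member makes at most $M$ errors.

If the common alternative is II), give each selected block $X$ the bits of $S_X$. On that block $H$ retains the $K$ errors at which it copies within $X$. The members' errors on $X$ are those they made on $S_X$, and so contribute at most $cK+2r\le K-1$ to $\sum c_ie_i$.

If the common alternative is I), give each selected block $X$ either the bits of $S_X$ or their complements, deciding by independent tosses of a fair coin. Complementing can change a member's errors only at the $m$ moments at which it copies moment 1. So each member errs at most $2m$ times on $X$. Now take one of the $B$ moments of $X$ at which $H$ erred on $S_X$. If $H$ copies a moment of $X$ there, it still errs. If it copies a moment outside $X$, it errs with probability $1/2$. Hence for some outcome of the tosses $H$ errs at least $BM'/2=(2rm+1)M'$ times. The selected blocks contribute at most $2rmM'$ to $\sum c_ie_i$.

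In either case the extension has length $l\le M+M^2N\le2M^2N$, and on it
$$e_H-\sum_ic_ie_i\ \ge\ M'-rM\ \ge\ \frac{M^2}{4N}\ \ge\ \varepsilon l.$$
QED

## VI. *Deadlines and Thin Trees*

A consistent method can be pictured as a growing tree in which each moment $t$ is joined to $h(t)$. A string divides the moments into two sets, and the errors are the edges running between them.

**Definition.** Let $G$ be a finite multigraph and $T$ a tree on its vertices. $T$ is *$\alpha$-thin* in $G$ if, for every set $U$ of vertices, the number of edges of $T$ leaving $U$ is at most $\alpha$ times the number of edges of $G$ leaving $U$.

Theorem 1 of [8] states that there is an absolute constant $C$ such that every finite loopless $r$-edge-connected multigraph on at least two vertices has a $C/r$-thin spanning tree. It has the following short consequence.

**Deadline Theorem.** *For every committee of $r$ members and every $l\ge2$ there is a consistent method $H$ such that, for all strings $S$ of length exactly $l$,*
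$$e_H(S)\le\frac{2C}{r}\sum_ie_i(S).$$

*Proof.* Form a multigraph $G$ on the vertices $1,\dots,l$ and $2',\dots,l'$. For each $i$ and each $2\le t\le l$, join both $t$ and $t'$ to $h_i(t)$. The edges belonging to any one $i$ form a spanning tree, so $G$ is $r$-edge-connected. Take a $C/r$-thin spanning tree $T$, and let $h(t)$ be a neighbour of $t'$ in $T$. Then $h(t)<t$. Beyond $l$, define $h$ arbitrarily.

Given $S$, let $U$ consist of the vertices $t$ and $t'$ for which $(S)_t=1$. Exactly $2\sum e_i(S)$ edges of $G$ leave $U$. Distinct errors of $H$ give distinct edges of $T$ leaving $U$. QED

Thus a consistent method can stand in for the average at any one deadline. For the committee of Section V and $r>2C$, however, no one method can do so at all deadlines. For trees this means the following.

**Nested Trees Theorem.** *For every $r\ge2$ and $0\le\alpha<1$ there are $r$-edge-connected multigraphs $G_2\subset G_3\subset\dots\subset G_l$, each obtained from the preceding one by adding a vertex of degree $r$, with the following property. If $T_2\subset T_3\subset\dots\subset T_l$ are trees, with $T_t$ on the vertices of $G_t$, then some $T_t$ is not $\alpha$-thin in $G_t$. This holds even if $T_t$ may use edges not belonging to $G_t$.*

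*Proof.* Take the committee of Section V. Let $G_t$ have vertices $1,\dots,t$, with an edge from $s$ to $h_i(s)$ for each $i$ and each $2\le s\le t$. It is the union of $r$ edge-disjoint spanning trees, and so is $r$-edge-connected.

Suppose that for every $l$ there were a nested sequence of $\alpha$-thin trees. By König's lemma there would be an infinite one. In it, each $T_t$ arises by attaching $t$ as a leaf to some $h(t)<t$. The consistent method given by $h$ would meet the guarantee $\alpha(x_1+\dots+x_r)$, contradicting the Dictator Theorem. QED

The range of $\alpha$ cannot be enlarged, since the trees of any one member are nested and 1-thin.

## VII. *Conclusions*

There are three things one might ask of a method which is to speak for a committee: that it be consistent, that its errors be at most an absolute constant times the members' average, and that this hold whenever the observations stop. Majority vote gives up the first. The method of the Deadline Theorem gives up the third. We have shown that for suitable committees one of the three must be given up. If the first and third are kept, the guarantees that remain are essentially those of a single member.

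This bears on the use made in [6] of a principle of indifference among methods. Following a randomly chosen member is consistent, and its *expected* number of errors is the average at every length. For our committee of $r$ members, every fixed consistent method exceeds that average, on some finite string, by a factor as close to $r$ as we please.

The committee was built for the purpose, and many committees behave better. Our blocks are also enormous, and the $\varepsilon$ of Section V is correspondingly small. We have not determined how fast the unavoidable factor grows when the committee is arbitrary and only strings of length at most $l$ are considered.
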